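# A SHORT CONVERGENCE PROOF FOR AN INEXACT SEMISMOOTH LEAST SQUARES METHOD FOR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanzow and Petra introduced an inexact Levenberg-Marquardt method for a least squares reformulation of complementarity problems with continuously differentiable data. We give a short, self-contained proof of their local convergence theorem. It rests on one estimate, which shows that a sufficiently accurate step taken near an R-regular solution does not increase the distance to that solution. If such a solution is an accumulation point and the forcing terms tend to zero, the estimate yields convergence of the whole sequence and eventual acceptance of the Levenberg-Marquardt direction. The original boundedness assumption on the regularization parameters is not needed for this. If these parameters also tend to zero, the same estimate gives unit stepsizes and superlinear convergence. The rate is quadratic if the Jacobian is locally Lipschitz and both parameter sequences are at most of the order of the residual.

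**Keywords:** Complementarity problems; Levenberg-Marquardt method; Inexact steps; Semismooth functions; R-regularity; Quadratic convergence

## 1 Introduction

Given a continuously differentiable mapping $F:\mathbb{R}^n\to\mathbb{R}^n$, the complementarity problem asks for a vector $x$ with

$$x_i\ge 0,\quad F_i(x)\ge 0,\quad x_iF_i(x)=0\qquad \forall i=1,\dots,n. \tag{1}$$

Many methods for (1) apply Newton-type steps to a nonsmooth system of equations built from the Fischer-Burmeister function, see [3, 6, 7, 8]. Kanzow and Petra [11] added equations that penalize the complementarity gap, and in [12] they solved the resulting overdetermined system by an inexact Levenberg-Marquardt method. Their main result, [12, Theorem 3.2], describes the behaviour of this method near an R-regular solution.

The proof in [12] follows the pattern of [3, 6] and treats the assertions separately. Convergence of the whole sequence is obtained from a global convergence theorem, the isolatedness of the accumulation point, and a lemma of Moré and Sorensen [13]. The descent test is verified by two-sided eigenvalue bounds. Acceptance of the unit stepsize takes a long chain of inequalities; the alternative mentioned in [12] is Facchinei's theorem on $SC^1$ functions [5]. Semismoothness and a uniform rank condition are imported from [11].

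The purpose of this paper is to derive all the assertions from the single inequality

$$\|x^k+s^k-x^*\|\le\frac{\nu_k+\eta_k}{\nu_k+\mu}\,\|x^k-x^*\|.$$

Here $s^k$ is the inexact step, $\nu_k$ is the Levenberg-Marquardt parameter, $\mu>0$ is a constant, and $\eta_k$ collects the errors of linearization and of the inexact solve. Once $\eta_k<\mu$, the factor is less than one for every $\nu_k\geq 0$, so a small ball around $x^*$ traps the iterates whatever the line search does. The global theorem, the isolatedness argument and the results of [5, 13] then become unnecessary, and so does the assumption in [12] that $\{\nu_k\}$ is bounded.

Estimates of this kind have a history. The closest one we know is in Dennis and Schnabel [4, Theorem 10.2.6], where a quotient of the same form appears for the smooth, exact, local method with bounded parameters. Monotonicity of the Levenberg-Marquardt error is a central tool in Hanke's work on ill-posed problems [10]. The underlying error identity is used in a nonsmooth setting by Clason and Nhu [2, proof of Lemma 2.5]. It also enters the rate estimate of [12], but only after convergence has been established, and with a constant in place of $1/(\nu_k+\mu)$. Our contribution is to let the sharper form control the globalization of the inexact semismooth method as well.

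Section 2 describes the reformulation and the algorithm, Section 3 contains the convergence analysis, and Section 4 concludes. The two auxiliary lemmas are known [11], but we prove them directly. Apart from calculus and linear algebra, we use only the basic rules for generalized gradients stated in Section 2.

Some words on notation. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $F'(x)$ for the Jacobian, and $a_+:=\max\{0,a\}$. Clarke's generalized gradient of a locally Lipschitz function $f$ is $\partial f(x)$. For a locally Lipschitz mapping $\Phi$, the set $\partial_C\Phi(x)$ consists of all matrices whose $j$th row is, for each $j$, the transpose of an element of $\partial\Phi_j(x)$. A P-matrix is a square matrix all of whose principal minors are positive.

## 2 Reformulation and Algorithm

Fix $\lambda\in(0,1)$. For $z=(a,b)\in\mathbb{R}^2$, let

$$\phi_{FB}(z):=\|z\|-a-b,\qquad \phi_+(z):=a_+b_+ .$$

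With $z_i(x):=(x_i,F_i(x))$, define the locally Lipschitz mapping $\Phi:\mathbb{R}^n\to\mathbb{R}^{2n}$ and the merit function $\Psi$ by

$$\Phi_i(x):=\lambda\,\phi_{FB}(z_i(x)),\qquad \Phi_{n+i}(x):=(1-\lambda)\,\phi_+(z_i(x)),\qquad \Psi(x):=\tfrac12\|\Phi(x)\|^2, \tag{2}$$

where $i=1,\dots,n$. The zeros of $\Phi$ are exactly the solutions of (1).

We use three rules from [1, Sections 2.2 and 2.3]. For a convex function, $\partial f$ is the convex subdifferential. For locally Lipschitz $f,g$ and continuously differentiable $G$, one has

$$\partial(f\circ G)(x)\subseteq G'(x)^T\partial f(G(x)),\qquad \partial(fg)(x)\subseteq g(x)\partial f(x)+f(x)\partial g(x).$$

Let $H\in\partial_C\Phi(x)$ and $z=(a,b)=z_i(x)$. By these rules, row $i$ of $H$ equals $\lambda\,\xi^Tz_i'(x)$ with

$$\xi=u-(1,1),\qquad \|u\|\le1,\quad u^Tz=\|z\|, \tag{3}$$

and row $n+i$ equals $(1-\lambda)\,\xi^Tz_i'(x)$ with

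$$\xi=(\theta b_+,\tau a_+),\qquad \theta,\tau\in[0,1],\quad \theta a=a_+,\quad \tau b=b_+ . \tag{4}$$

In particular, the vectors $\xi$ and the matrices $H$ remain bounded when $x$ varies in a bounded set.

**Lemma 2.1** *(a) The function $\Psi$ is continuously differentiable, and*

$$\nabla\Psi(x)=H^T\Phi(x)\qquad\forall H\in\partial_C\Phi(x). \tag{5}$$

*(b) If $x^*$ solves (1), then, uniformly in $H\in\partial_C\Phi(x)$,*

$$\Phi(x)-H(x-x^*)=o(\|x-x^*\|)\qquad\text{as } x\to x^*. \tag{6}$$

*If $F'$ is locally Lipschitz, the right-hand side can be replaced by $O(\|x-x^*\|^2)$.*

**Proof.** (a) Near a point where $\Phi_j\ne0$, the function $\Phi_j$ is continuously differentiable. At a point $x$ with $\Phi_j(x)=0$, we have $\Phi_j(y)^2=O(\|y-x\|^2)$, so $\Phi_j^2$ has gradient zero. In both cases $\nabla(\frac12\Phi_j^2)(x)=\Phi_j(x)h$ for every $h\in\partial\Phi_j(x)$. Since $h$ is locally bounded, this gradient is continuous at the zeros of $\Phi_j$ as well. Summation over $j$ gives the claim.

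(b) Fix $i$, and put $z=(a,b):=z_i(x)$ and $z^*=(a^*,b^*):=z_i(x^*)$. Since $F$ is continuously differentiable,

$$z-z^*=z_i'(x)(x-x^*)+o(\|x-x^*\|),$$

with remainder $O(\|x-x^*\|^2)$ if $F'$ is locally Lipschitz. As $\xi$ is bounded, it suffices to show

$$\phi(z)-\xi^T(z-z^*)=O(\|z-z^*\|^2)$$

for $\phi=\phi_{FB}$ with $\xi$ from (3), and for $\phi=\phi_+$ with $\xi$ from (4).

Consider $\phi_{FB}$. If $z^*=0$, the left-hand side is $\|z\|-u^Tz=0$. If $z^*\neq0$, then $\phi_{FB}$ is smooth near $z^*$ and $\xi=\nabla\phi_{FB}(z)$, so Taylor's theorem and $\phi_{FB}(z^*)=0$ give the bound.

Consider $\phi_+$ and $z$ near $z^*$. Either $a^*=0$, or $a^*>0$ and hence $\theta=1$. In both cases $\theta(a-a^*)=a_+-a^*$, and likewise $\tau(b-b^*)=b_+-b^*$. Since $a^*b^*=0$, the left-hand side equals

$$a_+b_+-b_+(a_+-a^*)-a_+(b_+-b^*)=-(a_+-a^*)(b_+-b^*)=-\theta\tau(a-a^*)(b-b^*). \qquad\square$$

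The following is Algorithm 2.1 of [12], with termination tolerance zero and with the inexactness conditions of [12] built in. We also allow $\nu_k=0$.

**Algorithm 2.2** (Inexact Semismooth Levenberg-Marquardt Method)

(S.0) Choose $x^0\in\mathbb{R}^n$, $\beta\in(0,1)$, $\sigma\in(0,\frac12)$, $\rho>0$, $p>2$, and set $k:=0$.

(S.1) If $\nabla\Psi(x^k)=0$: STOP.

(S.2) Choose $H_k\in\partial_C\Phi(x^k)$, $\nu_k\ge0$ and $\alpha_k\ge0$. With $M_k:=H_k^TH_k+\nu_kI$, find $s^k$ such that

$$M_ks^k=-\nabla\Psi(x^k)+r^k,\qquad \|r^k\|\le\alpha_k\|\nabla\Psi(x^k)\|. \tag{7}$$

Set $d^k:=s^k$ if

$$\nabla\Psi(x^k)^Ts^k\le-\rho\|s^k\|^p, \tag{8}$$

and $d^k:=-\nabla\Psi(x^k)$ otherwise.

(S.3) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

$$\Psi(x^k+td^k)\le\Psi(x^k)+\sigma t\,\nabla\Psi(x^k)^Td^k. \tag{9}$$

(S.4) Set $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to (S.1).

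## 3 Convergence Properties

As in [12], we suppose that Algorithm 2.2 generates an infinite sequence $\{x^k\}$. We begin with the global result [12, Theorem 3.1]. Its proof is standard (compare [6]) and is included only because [12] omits it. Nothing below depends on it.

**Theorem 3.1** *If $\{\nu_k\}$ is bounded and $\alpha_k\le\bar\alpha<1$ for all $k$, then every accumulation point of $\{x^k\}$ is a stationary point of $\Psi$.*

**Proof.** Suppose that a subsequence converges to $\bar x$ with $\nabla\Psi(\bar x)\ne0$. Whenever $d^k=s^k$, conditions (7) and (8) give

$$(1-\bar\alpha)\|\nabla\Psi(x^k)\|\le\|M_k\|\,\|d^k\|,\qquad \rho\|d^k\|^{p-1}\le\|\nabla\Psi(x^k)\|.$$

Hence, for either choice of direction, $d^k$ is bounded and $\nabla\Psi(x^k)^Td^k\le-c<0$ along the subsequence. Since $\nabla\Psi$ is uniformly continuous on bounded sets, (9) holds along the subsequence for all $t$ in a fixed interval $(0,\bar t\,]$, where $\bar t\le 1$. Thus $t_k\ge\beta\bar t$, and the nonincreasing sequence $\{\Psi(x^k)\}$ drops infinitely often by at least $\sigma\beta\bar tc$. This contradicts $\Psi\ge0$. $\square$

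For the local analysis, let $x^*$ solve (1), put $J:=F'(x^*)$, and partition the indices into

$$A:=\{i\mid x_i^*>0\},\qquad B:=\{i\mid x_i^*=F_i(x^*)=0\},\qquad C:=\{i\mid F_i(x^*)>0\}.$$

The solution $x^*$ is *R-regular* [14] if $J_{AA}$ is nonsingular and $S:=J_{BB}-J_{BA}J_{AA}^{-1}J_{AB}$ is a P-matrix. Empty blocks are omitted, and the empty determinant is $1$. The argument for the next lemma is essentially that of Facchinei and Soares [7].

**Lemma 3.2** *If $x^*$ is an R-regular solution, there is a constant $\mu>0$ such that*

$$\|Hv\|^2\ge\mu\|v\|^2\qquad\text{for all $x$ near $x^*$, all } H\in\partial_C\Phi(x)\text{ and all } v\in\mathbb{R}^n. \tag{10}$$

**Proof.** Otherwise there are points $y^j\to x^*$, matrices $H^j\in\partial_C\Phi(y^j)$ and unit vectors $v^j$ with $H^jv^j\to0$. Along a subsequence, $v^j$ converges to some $v\ne0$, and the vectors $u$ from (3) converge for each of the first $n$ rows. Their limits $u^i$ satisfy (3) with $z=z_i(x^*)$. Setting $(p_i,q_i):=(1,1)-u^i$, we obtain

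$$p_iv_i+q_i(Jv)_i=0,\qquad p_i,q_i\ge0,\qquad (p_i,q_i)\ne(0,0)\qquad\forall i.$$

For $i\in A$ we have $u^i=(1,0)$, and for $i\in C$ we have $u^i=(0,1)$. Therefore $(Jv)_A=0$ and $v_C=0$, which gives $v_A=-J_{AA}^{-1}J_{AB}v_B$ and $(Jv)_B=Sv_B$. The equations with $i\in B$ now read $(P+QS)v_B=0$, where $P:=\operatorname{diag}(p_i)_{i\in B}$ and $Q:=\operatorname{diag}(q_i)_{i\in B}$. Since the determinant is linear in each row,

$$\det(P+QS)=\sum_{K\subseteq B}\Big(\prod_{i\in B\setminus K}p_i\Big)\Big(\prod_{i\in K}q_i\Big)\det S_{KK}.$$

All terms are nonnegative, and the term with $K=\{i\in B\mid q_i>0\}$ is positive. Hence $v_B=0$ and thus $v=0$, a contradiction. $\square$

We now come to the main result. It is [12, Theorem 3.2] without the hypothesis that $\{\nu_k\}$ is bounded.

**Theorem 3.3** *Let $\{x^k\}$ be generated by Algorithm 2.2 with $\alpha_k\to0$, and let an R-regular solution $x^*$ of (1) be an accumulation point of $\{x^k\}$. Then:*

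*(a) The whole sequence converges to $x^*$, and $\|x^k-x^*\|$ is eventually nonincreasing.*

*(b) We have $d^k=s^k$ for all large $k$.*

*(c) If $\nu_k\to0$, then $t_k=1$ for all large $k$.*

*(d) If $\nu_k\to0$, the convergence is Q-superlinear.*

*(e) If $\nu_k=O(\|\Phi(x^k)\|)$, $\alpha_k=O(\|\Phi(x^k)\|)$ and $F'$ is locally Lipschitz, the convergence is Q-quadratic.*

**Proof.** Choose a closed ball $U$ with centre $x^*$ and radius $\delta>0$ on which (10) holds, and a constant $L$ such that $\|H\|\le L$ and $\|\Phi(x)\|\le L\|x-x^*\|$ for all $x\in U$ and $H\in\partial_C\Phi(x)$. Put

$$e^k:=x^k-x^*,\qquad w^k:=\Phi(x^k)-H_ke^k,\qquad \eta_k:=L\,\frac{\|w^k\|}{\|e^k\|}+L^2\alpha_k .$$

Note that $e^k\ne0$, since the algorithm would stop at $x^*$. By (5) and (7),

$$M_k(e^k+s^k)=\nu_ke^k-H_k^Tw^k+r^k,$$

and for $x^k\in U$ we have

$$\|H_k^Tw^k\|+\|r^k\|\le\eta_k\|e^k\|. \tag{11}$$

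For such $x^k$, all eigenvalues of the symmetric matrix $M_k$ are at least $\nu_k+\mu$ by (10). Consequently,

$$\|e^k+s^k\|\le\frac{\nu_k+\eta_k}{\nu_k+\mu}\,\|e^k\|\qquad\text{whenever } x^k\in U. \tag{12}$$

(a), (b) By (6) and $\alpha_k\to0$, we can decrease $\delta$ and choose $k_0$ so that $\rho(2\delta)^{p-2}\le\mu/2$, and $\eta_k\le\mu/3$ whenever $k\ge k_0$ and $x^k\in U$. Consider such an index $k$. Then (12) gives $\|e^k+s^k\|\le\|e^k\|$, hence $\|s^k\|\le2\delta$. Together with (11), it also gives

$$(\nu_k+\mu)\|s^k\|\ge(\nu_k+\mu)\big(\|e^k\|-\|e^k+s^k\|\big)\ge(\mu-\eta_k)\|e^k\|\ge2\eta_k\|e^k\|\ge2\|r^k\|.$$

Therefore

$$\nabla\Psi(x^k)^Ts^k=-(s^k)^TM_ks^k+(r^k)^Ts^k\le-\tfrac12(\nu_k+\mu)\|s^k\|^2\le-\rho\|s^k\|^p,$$

so $d^k=s^k$. Now $e^{k+1}$ is a convex combination of $e^k$ and $e^k+s^k$. Thus $\|e^{k+1}\|\le\|e^k\|$, and in particular $x^{k+1}\in U$.

Since $x^*$ is an accumulation point, some iterate with $k\ge k_0$ lies in $U$. By induction, $d^k=s^k$ and $\|e^{k+1}\|\le\|e^k\|$ from that index on. As a subsequence of $\{e^k\}$ tends to zero, so does the whole sequence.

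(c), (d) By (a) and (6), we have $\eta_k\to0$. If also $\nu_k\to0$, then (b) and (12) give $e^k+d^k=o(\|e^k\|)$. For $t=1$, the left-hand side of (9) is therefore

$$\Psi(x^k+d^k)\le\tfrac12L^2\|e^k+d^k\|^2=o(\|e^k\|^2).$$

Since $\Phi(x^k)=H_ke^k+o(\|e^k\|)$ and $H_kd^k=-H_ke^k+o(\|e^k\|)$, the right-hand side is

$$\tfrac12\|\Phi(x^k)\|^2+\sigma\,\Phi(x^k)^TH_kd^k=\big(\tfrac12-\sigma\big)\|H_ke^k\|^2+o(\|e^k\|^2).$$

By (10) and $\sigma<\frac12$, this exceeds the left-hand side for all large $k$. Hence eventually $t_k=1$ and $e^{k+1}=e^k+d^k=o(\|e^k\|)$.

(e) Here $\nu_k$ and $\alpha_k$ are $O(\|e^k\|)$, and so is $\eta_k$ by Lemma 2.1 (b). In particular (c) applies, and (12) gives $\|e^{k+1}\|=O(\|e^k\|^2)$. $\square$

Since $\|\nabla\Psi(x)\|\le L\|\Phi(x)\|$ on $U$, statement (e) also covers the choice $\nu_k,\alpha_k=O(\|\nabla\Psi(x^k)\|)$ mentioned in [12].

The proof of (a) and (b) uses nothing about the stepsize except $t_k\in[0,1]$. Moreover, the proof of (c) is unaffected if $\Psi(x^k)$ on the right of (9) is replaced by a larger number. Theorem 3.3 therefore holds unchanged for the nonmonotone line search of [9], which is used in the experiments of [12].

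## 4 Conclusions

The local convergence theorem of Kanzow and Petra follows from the one-step estimate (12). Near an R-regular solution, and for small forcing terms, this estimate both verifies the descent test and keeps the iterates in a ball, with no upper bound on the Levenberg-Marquardt parameters. When the parameters and forcing terms tend to zero, it also yields the unit stepsize and the rates. The proof of Theorem 3.3 uses the form of $\Phi$ only through Lemmas 2.1 and 3.2, so it applies to any locally Lipschitz reformulation for which the conclusions of these lemmas hold.
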